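# Diversity in Weak Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\gamma$-weak quadratic cost is used in neural optimal transport to obtain stochastic plans. We determine how much randomness its optimal plans contain, for arbitrary compactly supported targets in any dimension. For a continuous, mildly decaying source density, the mean conditional variance is $\gamma/6$ times the integral of the cubed jump of the Brenier map, up to $o(\gamma)$. To this order, all of it comes from coin flips between the two sides of a jump. For Gaussian-smoothed sources and every $\gamma$, the dimension of the conditional distributions obeys a sharp Poisson bound in which the ambient dimension does not appear.

## 1 Introduction

Neural Optimal Transport (NOT) of Korotin et al. (2023a) represents an optimal transport (OT) plan by a map with a noise input. With the strong quadratic cost, the map learns to ignore the noise, which its authors call *conditional collapse*. Their remedy is to subtract $\gamma/2$ times the conditional variance from the cost. Their experiments (§5.1, Appendix A) suggest that $\gamma$ trades similarity to the input for diversity of the outputs.

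In this paper, we ask what the terms of this trade are. How much variance does a given $\gamma$ buy, which inputs receive it, and in how many directions do their outputs vary?

**Contributions.** We answer these questions for all optimal plans, with no regularity assumption on the target or on the strong OT map $T$.

- Let $r_\gamma(x)$ be the dimension of the conditional distribution at $x$. If the source is smoothed by $\mathcal N(0,\sigma^2I)$ and the support of the target has Gaussian width $w$, then $\mathbb P(r_\gamma\ge k)\le(\gamma w/\sigma)^k/k!$ for every $\gamma$ (§4.1).
- We prove a cubic law for the variance (§4.2). With $\rho$ the source density,
$$\int \operatorname{Var}(\pi^\gamma_x)\,d\mathbb P(x)=\frac{\gamma}{6}\,\mathcal J+o(\gamma),\qquad \mathcal J=\int_{\text{jumps of }T}\|T^+-T^-\|^3\rho\,d\mathcal H^{D-1}.$$
Consequently, the least excess transport cost of any plan with conditional variance at least $v$ is asymptotic to $3v^2/(2\mathcal J)$ when $\mathcal J>0$.
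- We identify the limiting conditional distributions (§4.3). For finite targets, we find the exact order-$\gamma^k$ probability of $k$-dimensional diversity (§4.4).

**Notations.** We work in $\mathbb R^D$. We write $\mathcal P(K)$ for the distributions on $K$ with the weak topology, and $\Pi(\mathbb P,\mathbb Q)$ for the transport plans. A plan $\pi$ has conditional distributions $\pi_x$ with means $m_\pi(x)$. The variance $\operatorname{Var}$ is the trace of the covariance. We use $\mathcal H^k$ for Hausdorff measure, $\kappa_k$ for the volume of the unit $k$-ball, and $f^*$ for the convex conjugate. Finally, $e_k(H)$ is the coefficient of $t^k$ in $\det(I+tH)$.

## 2 Preliminaries

**Setup.** The source $\mathbb P$ has a finite second moment and a density $\rho$. The target $\mathbb Q$ has compact support $\mathcal Y$, whose convex hull $K$ has diameter $R>0$. In §4.2–4.4 we also assume that
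$$\rho\text{ is continuous on }\mathbb R^D\quad\text{and}\quad\rho(x)\le C(1+\|x\|)^{-D-1}.\tag{A}$$

**Strong OT.** An optimal plan for the cost $\frac12\|x-y\|^2$, from any source with a finite second moment to $\mathbb Q$, is concentrated on the subdifferential of a convex function (Villani, 2008, Theorem 5.10). This function can be taken to be a supremum of affine functions with slopes in $\mathcal Y$. It is then finite everywhere and its subgradients lie in $K$.

For the source $\mathbb P$, we denote this function by $\phi$. The Brenier map $T$ is a Borel selection of $\partial\phi$, and $\pi^0=[\mathrm{id},T]_\#\mathbb P$ is the optimal plan. The gap
$$b(x,y)=\phi(x)+\phi^*(y)-\langle x,y\rangle\in[0,\infty]$$
is lower semicontinuous and vanishes exactly when $y\in\partial\phi(x)$. The *excess cost* of a plan is
$$\mathcal E(\pi)=\int\tfrac12\|x-y\|^2\,d(\pi-\pi^0)=\int b\,d\pi=\int\langle x,T-m_\pi\rangle\,d\mathbb P.\tag{1}$$

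**Weak OT** (Gozlan et al., 2017; Alibert et al., 2019). Put $V(\pi)=\int\operatorname{Var}(\pi_x)\,d\mathbb P$. For $\gamma\ge0$, the $\gamma$-weak quadratic problem is
$$\mathcal W^2_{2,\gamma}=\min_{\pi\in\Pi(\mathbb P,\mathbb Q)}\Big\{\int\tfrac12\|x-y\|^2d\pi-\tfrac\gamma2V(\pi)\Big\}.$$
Equivalently, one maximizes the *gain*
$$G_\gamma(\pi)=\tfrac\gamma2V(\pi)-\mathcal E(\pi)=\text{const}+\int\Big(\langle x,m_\pi\rangle-\tfrac\gamma2\|m_\pi\|^2\Big)d\mathbb P.\tag{2}$$
The maximum is $G(\gamma)=\mathcal W^2_{2,0}-\mathcal W^2_{2,\gamma}$. Maximizers exist and share the same conditional mean $m_\gamma$, but they need not be unique (Gozlan & Juillet, 2020).

Throughout, $\pi^\gamma$ denotes **any** maximizer. Let $L_x$ be the span of $\{y-m_\gamma(x):y\in\operatorname{supp}\pi_x^\gamma\}$, and put $r_\gamma(x)=\dim L_x$. Conditional collapse at $x$ means $r_\gamma(x)=0$.

**Jumps of the Brenier map.** The set $\Sigma_k=\{a:\dim\partial\phi(a)=k\}$ is covered by countably many Lipschitz graphs of dimension $D-k$ (Zajíček, 1979). For $a\in\Sigma_1$, label the endpoints of $\partial\phi(a)$ in a Borel way and write
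$$\partial\phi(a)=[T^-,T^+],\qquad T^+-T^-=h\nu,\qquad h>0,\quad\|\nu\|=1.$$
At every $a$, convexity gives, locally uniformly in $z$ as $\gamma\downarrow0$,
$$\frac{\phi(a+\gamma z)-\phi(a)}\gamma\ \downarrow\ \phi_a(z):=\max_{y\in\partial\phi(a)}\langle z,y\rangle.\tag{3}$$
For $a\in\Sigma_1$, it follows that $T(a+\gamma z)\to T^\pm$ whenever $\pm\langle z,\nu\rangle>0$.

The map $T$ has locally bounded variation. We use three standard consequences (Ambrosio et al., 2000, Lemma 3.76, Theorems 3.77–3.78):

- The measure $\Delta\phi$ vanishes on $\mathcal H^{D-1}$-null sets, so it is concentrated on $\Sigma_0\cup\Sigma_1$.
- On $\Sigma_1$, it equals $h\,\mathcal H^{D-1}$.
- If $S$ is a Lipschitz hypersurface, then $\nu$ is normal to $S$ at $\mathcal H^{D-1}$-almost every point of $S\cap\Sigma_1$.

For any convex $u$ with subgradients in $K$, integration by parts against a cutoff gives
$$\Delta u(B)\le C(D,K)\quad\text{for every unit ball }B.\tag{4}$$
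Under (A), the *cubic jump energy*
$$\mathcal J=\int_{\Sigma_1}h^3\rho\,d\mathcal H^{D-1}\le R^2\int\rho\,d\Delta\phi$$
is therefore finite.

**Intrinsic volumes** (Schneider, 2014). For a ball $B$ of radius $s$, Steiner's formula
$$\operatorname{Vol}(B+tK)=\sum_{k=0}^D\kappa_{D-k}s^{D-k}t^k\,\mathsf v_k(K)\tag{5}$$
defines the intrinsic volumes $\mathsf v_k$. They are monotone under inclusion. With the Gaussian width $w(K)=\mathbb E_{Z\sim\mathcal N(0,I)}\max_{y\in K}\langle Z,y\rangle$, one has (Chevet, 1976; McMullen, 1991)
$$\mathsf v_1(K)=\sqrt{2\pi}\,w(K),\qquad\mathsf v_k(K)\le\mathsf v_1(K)^k/k!.\tag{6}$$

## 3 Related Work

The general theory of weak quadratic plans is **qualitative** on the matter of diversity. After rescaling, Gozlan & Juillet (2020) show that $m_\gamma$ is the $1/\gamma$-Lipschitz gradient of a convex function. They also show that the optimal plan is deterministic exactly when $T$ itself has this form. Korotin et al. (2023b, Theorem 1) and Gozlan et al. (2025) confine the conditional distributions to flat pieces of a dual potential. These results do not bound the size, dimension or probability of the pieces.

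**Explicit descriptions** are known on the line (Alfonsi et al., 2020; Backhoff-Veraguas et al., 2020), for targets on the vertices of a simplex (Gozlan & Juillet, 2020), and for Gaussian pairs (Alfonsi & Jourdain, 2025). We know of no earlier formula for the variance, or bound on the dimension, for general multidimensional targets.

**Small-parameter asymptotics** have been studied for other regularizers, e.g., the quadratic one (González-Sanz & Nutz, 2026). Closest to our cubic law is the work of Altschuler et al. (2022) on entropic OT with a *finite* target. Their second-order term integrates $\rho/h$ over the walls between cells, and their proof analyzes a finite-dimensional dual problem. In our setting the target is arbitrary, so the jumps may be dense and the derivative of $T$ may have a Cantor part.

## 4 Diversity of Optimal Plans

### 4.1 Dimension of the Conditional Distributions

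We first show that each direction of diversity forces an eigenvalue $1/\gamma$ in a Hessian.

**Lemma 1 (Directions of diversity are eigenvectors).** *Let $\gamma>0$. There is a convex $u_\gamma:\mathbb R^D\to\mathbb R$ with a Lipschitz, $K$-valued gradient such that, for $\mathbb P$-almost every $x$,*
$$m_\gamma(x)=\nabla u_\gamma(x),\qquad\gamma\nabla^2u_\gamma(x)\,v=v\quad\text{for all }v\in L_x.$$
*If $\mathcal Y$ is finite, then $\gamma\nabla^2u_\gamma(x)$ is the orthogonal projection onto $L_x$ for $\mathbb P$-almost every $x$.*

*Proof.* Put $\tau(x)=x-\gamma m_\gamma(x)$. Differentiating (2) along segments of plans shows that $\pi^\gamma$ maximizes $\int\langle\tau(x),y\rangle\,d\pi$ over $\Pi(\mathbb P,\mathbb Q)$. By gluing, every plan from $\tau_\#\mathbb P$ to $\mathbb Q$ is the image of such a $\pi$ under $(x,y)\mapsto(\tau(x),y)$. Hence the image of $\pi^\gamma$ is optimal for the strong cost. So there is a finite convex $\psi$ with subgradients in $K$ such that $\operatorname{supp}\pi_x^\gamma\subset\partial\psi(\tau(x))$ almost surely.

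Let $u_\gamma(x)=\min_z\{\psi(z)+\|x-z\|^2/(2\gamma)\}$ be the Moreau envelope. Its gradient is $1/\gamma$-Lipschitz, and $\nabla u_\gamma(z+\gamma y)=y$ holds exactly when $y\in\partial\psi(z)$. Write $m=m_\gamma(x)$ and take $y\in\operatorname{supp}\pi^\gamma_x$. The convex set $\partial\psi(\tau(x))$ contains $[m,y]$, so
$$\nabla u_\gamma\big(x+\gamma\theta(y-m)\big)=m+\theta(y-m),\qquad0\le\theta\le1.$$
Evaluating and differentiating at $\theta=0$ proves both identities wherever $\nabla u_\gamma$ is differentiable.

If $\mathcal Y$ is finite, then $m_\gamma(x)+L_x$ is one of finitely many affine subspaces $A$. Almost everywhere on $\{\nabla u_\gamma\in A\}$, the range of $\nabla^2u_\gamma$ is parallel to $A$. So the range lies in $L_x$, and symmetry of the Hessian gives the last claim. ∎

Next, we bound how often large eigenvalues can occur.

**Lemma 2 (Hessian bound).** *Let $u$ be convex with a Lipschitz, $K$-valued gradient. For every ball $B$ of radius $s$,*
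$$\int_Be_k(\nabla^2u)\,dx\le\kappa_{D-k}s^{D-k}\,\mathsf v_k(K).$$

*Proof.* For a convex $f$ with a Lipschitz gradient, the preimage of $y$ under $\nabla f$ is $\partial f^*(y)$. It is empty outside $\operatorname{dom}f^*$ and a singleton almost everywhere inside. The area formula gives $\int\det\nabla^2f=\operatorname{Vol}(\operatorname{dom}f^*)$.

Take $f=\chi+tu$ with $t>0$, where $\chi$ is the convex function whose gradient is the projection onto the closed ball $B$. Then $\operatorname{dom}f^*=B+t\operatorname{dom}u^*$ (Rockafellar, 1970, Theorem 16.4). With $K'=\overline{\operatorname{dom}u^*}\subset K$, we get
$$\int_{\mathbb R^D}\det(\nabla^2\chi+t\nabla^2u)\,dx=\operatorname{Vol}(B+tK').$$
Both Hessians are positive semidefinite, so the integrand is a polynomial in $t$ with nonnegative coefficients. Inside $B$, its $k$-th coefficient is $e_k(\nabla^2u)$. Compare coefficients using (5), and use $\mathsf v_k(K')\le\mathsf v_k(K)$. ∎

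**Theorem 1 (Poisson bound for the dimension).** *Suppose that $\rho(x)\le\int\beta(\|x-a\|)\,d\mathbb P_0(a)$ for a nonincreasing $\beta\ge0$ and a distribution $\mathbb P_0$. For all $\gamma>0$ and $1\le k\le D$,*
$$\int\binom{r_\gamma}{k}\,d\mathbb P\le\gamma^k\,\mathsf v_k(K)\int_{\mathbb R^{D-k}}\beta(\|z\|)\,dz,\tag{7}$$
*where the last integral is $\beta(0)$ for $k=D$. In particular, if $\mathbb P=\mathbb P_0*\mathcal N(0,\sigma^2I)$ and $\lambda=\gamma w(K)/\sigma$, then*
$$\mathbb P(r_\gamma\ge k)\le\int\binom{r_\gamma}{k}\,d\mathbb P\le\Big(\frac{\gamma}{\sqrt{2\pi}\,\sigma}\Big)^k\mathsf v_k(K)\le\frac{\lambda^k}{k!}.\tag{8}$$

*Proof.* By Lemma 1, the positive semidefinite matrix $\gamma\nabla^2u_\gamma$ has at least $r_\gamma$ unit eigenvalues. Hence $\binom{r_\gamma}k\le\gamma^ke_k(\nabla^2u_\gamma)$ almost surely.

Write $\beta(\|x-a\|)$ as the integral of the indicators of its superlevel sets, which are balls, and apply Lemma 2 to each. The factors $\kappa_{D-k}s^{D-k}$ integrate to $\int_{\mathbb R^{D-k}}\beta(\|z\|)\,dz$. Averaging over $a$ gives (7). For the Gaussian density this integral is $(2\pi\sigma^2)^{-k/2}$, and (6) gives (8). ∎

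Thus every factorial moment of $r_\gamma$ is at most that of a Poisson variable with mean $\lambda$. In particular, a fraction at least $1-\lambda$ of the inputs remains exactly collapsed, and $V(\pi^\gamma)\le\lambda R^2/2$. We show in §5 that the moment bounds in (8) are sharp.

### 4.2 The Cubic Law

From now on we assume (A). We first relax the problem by optimizing separately at each $x$. For $\mu\in\mathcal P(K)$, put
$$\ell_\gamma(x,\mu)=\tfrac12\operatorname{Var}(\mu)-\frac1\gamma\int b(x,y)\,d\mu(y),\qquad g_\gamma(x)=\sup_{\mu\in\mathcal P(K)}\ell_\gamma(x,\mu).$$
The function $g_\gamma$ is bounded and lower semicontinuous. It is nonnegative because $\ell_\gamma(x,\delta_{T(x)})=0$. By (1), every plan satisfies
$$G_\gamma(\pi)=\gamma\int\ell_\gamma(x,\pi_x)\,d\mathbb P\le\gamma\int g_\gamma\,d\mathbb P.\tag{9}$$
For $a\in\Sigma_1$ and $s\in[0,1]$, define
$$\mu_{a,s}=(1-s)\delta_{T^-(a)}+s\,\delta_{T^+(a)},\qquad F_h(t)=\tfrac12\big(\tfrac h2-|t|\big)_+^2.$$
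Note that $\int_{\mathbb R}F_h=h^3/24$.

**Lemma 3 (Blow-up of the pointwise problem).** *Fix $a,z\in\mathbb R^D$. Let $\gamma_n\downarrow0$ and $\mu_n\to\mu$ in $\mathcal P(K)$, and suppose that $\ell_n=\ell_{\gamma_n}(a+\gamma_nz,\mu_n)$ is bounded below.*

1. *The distribution $\mu$ is supported on $\partial\phi(a)$.*
2. *If $a\in\Sigma_1$ and $t=\langle z,\nu\rangle$, then $g_\gamma(a+\gamma z)\to F_h(t)$ as $\gamma\downarrow0$.*
3. *If moreover $|t|<h/2$ and $\ell_n\to F_h(t)$, then $\mu=\mu_{a,1/2+t/h}$.*

*Proof.* By (3),
$$b(a+\gamma z,y)=b(a,y)+\phi(a+\gamma z)-\phi(a)-\gamma\langle z,y\rangle\ge b(a,y)+\gamma\big(\phi_a(z)-\langle z,y\rangle\big).\tag{10}$$
Hence $\int b(a,y)\,d\mu_n=O(\gamma_n)$. Lower semicontinuity gives $\int b(a,y)\,d\mu=0$, which is claim 1.

Let $a\in\Sigma_1$ and write the mean of $\mu$ as $T^-+sh\nu$. Then $\operatorname{Var}(\mu)\le h^2s(1-s)$, with equality only for $\mu=\mu_{a,s}$. By (10),
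$$\limsup_n\ell_n\le\tfrac12\operatorname{Var}(\mu)-ht_++sht\le\tfrac12h^2s(1-s)-ht_++sht.$$
On $[0,1]$, the last expression has a unique maximizer $s^*$, the point nearest to $\frac12+\frac th$. Its maximum is $F_h(t)$. This proves claim 3.

Applying the same bound to almost maximizing $\mu_n$, and using compactness of $\mathcal P(K)$, gives $\limsup g_\gamma(a+\gamma z)\le F_h(t)$. Conversely, the identity in (10) gives $\ell_\gamma(a+\gamma z,\mu_{a,s^*})\to F_h(t)$. ∎

We now need to integrate these limits without any regularity of $T$. We do so by rewriting the integral against the fixed measure $\Delta\phi$.

**Lemma 4 (Only jumps contribute).** *As $\gamma\downarrow0$, we have $\gamma^{-1}\int g_\gamma\,d\mathbb P\to\mathcal J/24$.*

*Proof.* Let $\eta$ be the uniform distribution on $B(0,R)$, and put
$$A_\gamma(x)=\frac1\gamma\int\big(\phi(x+\gamma z)-\phi(x)\big)\,d\eta(z)\ge0.$$

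*Step 1: domination.* Fix $x$ and $\mu\in\mathcal P(K)$ with mean $m$. The function $f(v)=\phi(x+v)-\phi(x)-\langle T(x),v\rangle$ is convex and nonnegative, and $f(0)=0$. Fenchel's inequality gives $\phi(x+v)-\phi(x)\ge\langle v,y\rangle-b(x,y)$. Taking $v=\gamma(y-m)/2$ and integrating in $y$, we obtain
$$\gamma\,\ell_\gamma(x,\mu)\le\int f\big(\gamma(y-m)/2\big)\,d\mu(y).$$
If $\|v\|=\gamma R/2$, then $f(v)$ is at most the average of $f$ over $B(v,\gamma R/2)\subset B(0,\gamma R)$. Hence $f(v)\le2^D\gamma A_\gamma(x)$. By convexity along rays, $f(\gamma(y-m)/2)\le2^D\gamma A_\gamma(x)\|y-m\|/R$. Therefore
$$\ell_\gamma(x,\mu)\le2^DR^{-1}\sqrt{\operatorname{Var}(\mu)}\;A_\gamma(x).\tag{11}$$
So we can write $g_\gamma=\omega_\gamma A_\gamma$ with $0\le\omega_\gamma\le2^D$, setting $\omega_\gamma=0$ where $A_\gamma=0$.

*Step 2: change of measure.* Let
$$N(z)=\int_{\|z\|}^R\frac{1-(s/R)^D}{D\kappa_Ds^{D-1}}\,ds\quad\text{for }\|z\|<R,$$
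and $N(z)=0$ otherwise. This kernel is integrable, is positive on the open ball, and solves $\Delta N=\eta-\delta_0$. Consequently, for almost every $x$,
$$A_\gamma(x)=\gamma^{1-D}\int N\big((x-a)/\gamma\big)\,d\Delta\phi(a).$$
By Tonelli's theorem,
$$\frac1\gamma\int g_\gamma\,d\mathbb P=\iint N(z)\,\omega_\gamma(a+\gamma z)\,\rho(a+\gamma z)\,dz\,d\Delta\phi(a).\tag{12}$$
For $\gamma\le1$, the integrand is at most $C'N(z)(1+\|a\|)^{-D-1}$, which is integrable by (4).

*Step 3: pointwise limits.* Let $a\in\Sigma_0$. Choose $\mu_\gamma$ with $\ell_\gamma(a+\gamma z,\mu_\gamma)\ge\frac12g_\gamma(a+\gamma z)$. By Lemma 3, $\mu_\gamma\to\delta_{T(a)}$. Then (11) gives $\omega_\gamma(a+\gamma z)\to0$.

Let $a\in\Sigma_1$ and $t=\langle z,\nu\rangle$. The measure $\Delta\phi_a$ is $h\,\mathcal H^{D-1}$ restricted to $\nu^\perp$. By (3), for almost every $z$,
$$A_\gamma(a+\gamma z)\to(N*\Delta\phi_a)(z)=h\bar N(t),\qquad\bar N(t):=\int_{t\nu+\nu^\perp}N\,d\mathcal H^{D-1}.$$
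Since $\bar N(t)>0$ for $|t|<R$, Lemma 3 gives $\omega_\gamma(a+\gamma z)\to F_h(t)/(h\bar N(t))$ for almost every $z\in B(0,R)$. The inner integral in (12) thus tends to
$$\rho(a)\int_{-R}^R\bar N(t)\,\frac{F_h(t)}{h\bar N(t)}\,dt=\frac{\rho(a)h^2}{24}.$$
The measure $\Delta\phi$ is concentrated on $\Sigma_0\cup\Sigma_1$ and equals $h\,\mathcal H^{D-1}$ on $\Sigma_1$. Dominated convergence completes the proof. ∎

The relaxation (9) ignores the target marginal. To show that nothing is lost, we construct a plan with the exact marginals in a thin layer around the jumps.

**Layer coordinates.** Call $\Sigma'\subset\Sigma_1\cap\{\rho>0\}$ *admissible* if it is a finite disjoint union of compact pieces, each lying in a Lipschitz graph to which $\nu$ is normal at every point of the piece. By §2 and inner regularity, admissible sets make $\int_{\Sigma_1\setminus\Sigma'}h\rho\,d\mathcal H^{D-1}$ arbitrarily small.

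On a piece lying in a graph over $\mathbf e^\perp$, with $\|\mathbf e\|=1$, put $\xi(a)=\mathbf e/\langle\mathbf e,\nu(a)\rangle$. This field is bounded and satisfies $\langle\xi,\nu\rangle=1$. Define
$$x_\gamma(a,t)=a+\gamma t\,\xi(a),\qquad a\in\Sigma',\quad|t|<h(a)/2.$$
This map is injective on each piece, and for small $\gamma$ the images of different pieces are disjoint. Projecting a graph onto $\mathbf e^\perp$ has Jacobian $|\langle\mathbf e,\nu\rangle|$. Hence, by Fubini's theorem, Lebesgue measure on the layer is exactly
$$dx=\gamma\,dt\,d\mathcal H^{D-1}(a).\tag{13}$$

**Lemma 5 (Exchanging targets across a jump).** *We have $\liminf_{\gamma\downarrow0}G(\gamma)/\gamma^2\ge\mathcal J/24$.*

*Proof.* Fix an admissible $\Sigma'$. For $a\in\Sigma'$ and $0<t<h/2$, put
$$x^\pm=x_\gamma(a,\pm t),\qquad p=\tfrac12-\tfrac th,\qquad\rho_*=\min_\pm\rho(x^\pm),\qquad p^\pm=p\rho_*/\rho(x^\pm),$$
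with $p^\pm=0$ if $\rho_*=0$. Define $\pi$ by sending $x^\pm$ to $T(x^\mp)$ with probability $p^\pm$, and to $T(x^\pm)$ otherwise. Outside the layer, use $T$. By (13), the points $x^+$ and $x^-$ exchange equal masses, so $\pi\in\Pi(\mathbb P,\mathbb Q)$.

Let $\zeta=T(x^+)-T(x^-)$. From (1), (2) and (13),
$$\frac{G_\gamma(\pi)}{\gamma^2}=\int_{\Sigma'}\int_0^{h/2}p\rho_*\Big[\Big(1-\frac{p^++p^-}2\Big)\|\zeta\|^2-2t\langle\xi,\zeta\rangle\Big]\,dt\,d\mathcal H^{D-1}.$$
The integrand is bounded and $\mathcal H^{D-1}(\Sigma')<\infty$. As $\gamma\downarrow0$, we have $\zeta\to h\nu$, $p^\pm\to p$ and $\rho_*\to\rho(a)$. So the integrand tends to
$$\rho(a)\,p\,[(1-p)h^2-2th]=\rho(a)(h/2-t)^2.$$
Its integral in $t$ is $\rho(a)h^3/24$. It remains to take the supremum over $\Sigma'$. ∎

**Theorem 2 (Cubic law).** *Under (A), for every compactly supported $\mathbb Q$ and every choice of optimal plans, as $\gamma\downarrow0$,*
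$$\mathcal W_{2,\gamma}^2=\mathcal W_{2,0}^2-\frac{\gamma^2}{24}\mathcal J+o(\gamma^2),\qquad V(\pi^\gamma)=\frac\gamma6\mathcal J+o(\gamma),\qquad\mathcal E(\pi^\gamma)=\frac{\gamma^2}{24}\mathcal J+o(\gamma^2).$$

*Proof.* The first formula follows from (9) and Lemmas 4 and 5. For $\theta>0$, testing the problem at $\theta\gamma$ with $\pi^\gamma$ gives
$$G(\theta\gamma)-G(\gamma)\ge\tfrac12(\theta-1)\gamma V(\pi^\gamma).$$
For $\theta>1$, this yields $\limsup V(\pi^\gamma)/\gamma\le(\theta+1)\mathcal J/12$. For $\theta<1$, it yields $\liminf V(\pi^\gamma)/\gamma\ge(\theta+1)\mathcal J/12$. Letting $\theta\to1$ proves the second formula. The third follows from $\mathcal E(\pi^\gamma)=\frac\gamma2V(\pi^\gamma)-G(\gamma)$. ∎

The theorem also gives the price of diversity for plans obtained by any other method.

**Corollary 1 (Variance–similarity trade-off).** *Under (A),*
$$\lim_{v\downarrow0}\ v^{-2}\inf\{\mathcal E(\pi):\pi\in\Pi(\mathbb P,\mathbb Q),\ V(\pi)\ge v\}=\frac3{2\mathcal J}\in(0,\infty].$$

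*Proof.* If $V(\pi)\ge v$, then $\mathcal E(\pi)\ge\gamma v/2-G(\gamma)$. Taking $\gamma=cv$, the lower limit is at least $\sup_{c>0}(c/2-c^2\mathcal J/24)=3/(2\mathcal J)$.

If $\mathcal J>0$ and $c>6/\mathcal J$, then $\pi^{cv}$ is feasible for small $v$. Its excess cost is $c^2v^2\mathcal J/24+o(v^2)$. Let $c\downarrow6/\mathcal J$. ∎

### 4.3 Shape of the Conditional Distributions

Although optimal plans need not be unique, they all produce their variance in the same way. An input near a jump flips a biased coin to choose between $T^-$ and $T^+$.

**Theorem 3 (Diversity comes from coin flips).** *Assume (A). For every bounded continuous $\Psi:\mathbb R^D\times\mathcal P(K)\to\mathbb R$, as $\gamma\downarrow0$,*
$$\frac1\gamma\int\Psi(x,\pi_x^\gamma)\operatorname{Var}(\pi_x^\gamma)\,d\mathbb P\ \to\ \int_{\Sigma_1}\Big(\int_0^1\Psi(a,\mu_{a,s})\,s(1-s)\,ds\Big)h^3\rho\,d\mathcal H^{D-1}(a).\tag{14}$$
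*Moreover,*
$$\|m_\gamma-T\|^2_{L^2(\mathbb P)}=\frac\gamma{12}\mathcal J+o(\gamma),\qquad\liminf_{\gamma\downarrow0}\frac{\mathbb P(r_\gamma\ge1)}\gamma\ge\int_{\Sigma_1}h\rho\,d\mathcal H^{D-1}.\tag{15}$$

*Proof.* By (9), Lemma 4 and Theorem 2,
$$\frac1\gamma\int\big(g_\gamma(x)-\ell_\gamma(x,\pi_x^\gamma)\big)\,d\mathbb P\to0,$$
and the integrand is nonnegative. Fix an admissible $\Sigma'$ and use (13). Every sequence $\gamma\downarrow0$ has a subsequence along which this integrand, evaluated at $x_\gamma(a,t)$, tends to zero for almost every $(a,t)$. Lemma 3 with $z=t\xi(a)$ and compactness of $\mathcal P(K)$ then give
$$\pi^\gamma_{x_\gamma(a,t)}\to\mu_{a,1/2+t/h}\quad\text{for almost every }(a,t).\tag{16}$$

It suffices to prove (14) for $0\le\Psi\le1$. Apply Fatou's lemma on the layer, substitute $dt=h\,ds$, and take the supremum over $\Sigma'$. Since the sequence was arbitrary, the lower limit of the left side of (14) is at least the right side. The same holds for $1-\Psi$. The sum of the two left sides converges to the sum of the two right sides, by Theorem 2. This proves (14).

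By (16), almost every $(a,t)$ eventually satisfies $r_\gamma(x_\gamma(a,t))\ge1$. Also, $\|m_\gamma-T\|$ at $x_\gamma(a,t)$ tends to $h/2-|t|$. Fatou's lemma gives the second part of (15), as well as $\liminf\gamma^{-1}\|m_\gamma-T\|^2_{L^2(\mathbb P)}\ge\mathcal J/12$.

For the reverse bound, (2) and $G_\gamma(\pi^0)=0$ give, for $0<\theta<1$,
$$G(\gamma)\ge G_\gamma\big((1-\theta)\pi^\gamma+\theta\pi^0\big)=(1-\theta)G(\gamma)+\tfrac\gamma2\theta(1-\theta)\|m_\gamma-T\|^2_{L^2(\mathbb P)}.$$
Letting $\theta\downarrow0$ yields $\|m_\gamma-T\|^2_{L^2(\mathbb P)}\le2G(\gamma)/\gamma$, and Theorem 2 applies. ∎

### 4.4 Probability of Escaping the Collapse

We now count the inputs that receive any diversity, however small its variance. Let $\Delta^s\phi$ be the part of $\Delta\phi$ that is singular with respect to Lebesgue measure.

**Theorem 4 (Frequency of diversity).** *Assume (A).*

*(a) If $\mathcal Y$ is finite, then for each $1\le k\le D$,*
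$$\mathbb P(r_\gamma=k)=\gamma^k\int_{\Sigma_k}\mathcal H^k\big(\partial\phi(a)\big)\rho(a)\,d\mathcal H^{D-k}(a)+o(\gamma^k).$$

*(b) If $\mathbb Q$ has a density, then $\limsup_{\gamma\downarrow0}\gamma^{-1}\mathbb P(r_\gamma\ge1)\le\int\rho\,d\Delta^s\phi$. If in addition the derivative of $T$ has no Cantor part on $\{\rho>0\}$, then*
$$\mathbb P(r_\gamma\ge1)=\gamma\int_{\Sigma_1}h\rho\,d\mathcal H^{D-1}+o(\gamma).$$

*Proof.* It suffices to prove the claims along a subsequence of an arbitrary sequence $\gamma\downarrow0$. Normalize $u_\gamma(0)=0$ and put $H_\gamma=\nabla^2u_\gamma$. We may assume that $u_\gamma$ converges locally uniformly to a convex $\tilde\phi$, so that the gradients converge almost everywhere. By (15), $\nabla\tilde\phi=T$ almost everywhere on the open set $U=\{\rho>0\}$. Hence $\tilde\phi-\phi$ is locally constant on $U$.

(a) For $t>0$, Lemma 1 and a change of variables give
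$$\sum_{k=0}^D\frac{t^k}{\gamma^k}\int\binom{r_\gamma}k\,d\mathbb P=\int\det(I+tH_\gamma)\,\rho\,dx=\int\rho\big((\mathrm{id}+t\nabla u_\gamma)^{-1}z\big)\,dz.$$
The proximal maps on the right converge pointwise to $(\mathrm{id}+t\partial\tilde\phi)^{-1}$. They move points by at most $t\max_K\|y\|$, so (A) allows us to pass to the limit. We may then replace $\tilde\phi$ by $\phi$, because their subdifferentials agree on $U$.

The function $\phi$ is a maximum of finitely many affine functions. Thus $\mathbb R^D$ splits into finitely many relatively open polyhedra $S$. On each of them, $\partial\phi$ is a fixed polytope, orthogonal to $S$ and of complementary dimension. The sets $S+t\,\partial\phi(S)$ partition $\mathbb R^D$, so
$$\int\rho\big((\mathrm{id}+t\partial\phi)^{-1}z\big)\,dz=\sum_{k=0}^Dt^k\int_{\Sigma_k}\mathcal H^k(\partial\phi)\,\rho\,d\mathcal H^{D-k}.\tag{17}$$
Convergence of these polynomials implies convergence of their coefficients. Finally, $\int\binom{r_\gamma}k\,d\mathbb P-\mathbb P(r_\gamma=k)\le2^D\,\mathbb P(r_\gamma>k)=O(\gamma^{k+1})$ by (7).

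(b) Let $q$ be the density of $\mathbb Q$, and let $H$ be the density of the absolutely continuous part of the distributional Hessian of $\phi$. The Jacobian equation $\rho=q(T)\det H$ holds almost everywhere on $U$ (McCann, 1997, Theorem 4.4).

Put $U_\gamma=\{x\in U:r_\gamma(x)=0\}$. By (7), $\mathbb P(U_\gamma)\to1$. The plan is deterministic on $U_\gamma$, so $(\nabla u_\gamma)_\#(\mathbb P|_{U_\gamma})\le\mathbb Q$. This has two consequences.

First, for compact $S\subset U_\gamma$, the area formula gives
$$\mathbb P(S)\le\mathbb Q(\nabla u_\gamma(S))\le\int_Sq(\nabla u_\gamma)\det H_\gamma\,dx.$$
So $\rho\le q(\nabla u_\gamma)\det H_\gamma$ almost everywhere on $U_\gamma$.

Second, $q(\nabla u_\gamma)\to q(T)$ in $\mathbb P$-probability. Indeed, by Lusin's theorem, $q$ agrees with a continuous function outside a set of arbitrarily small $\mathbb Q$-measure. The preimages of this set under $T$ and $\nabla u_\gamma|_{U_\gamma}$ have no larger $\mathbb P$-measure.

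Along a further subsequence, we therefore have $\liminf\mathbf 1_{U_\gamma}\det H_\gamma\ge\det H>0$ almost everywhere on $U$. By (4), we may also assume that $\mathbf 1_{U_\gamma}H_\gamma\,dx$ converges vaguely on $U$. The limit lies between zero and the distributional Hessian of $\phi$. So the density $M$ of its absolutely continuous part satisfies $0\preceq M\preceq H$.

For positive definite $A$ with $\det A=1$, we have $\operatorname{tr}(AH_\gamma)\ge D(\det H_\gamma)^{1/D}$. Fatou's lemma gives $\operatorname{tr}(AM)\ge D(\det H)^{1/D}$ almost everywhere. Taking the infimum over a countable dense set of such $A$ gives $\det M\ge\det H>0$, which forces $M=H$. Hence
$$\liminf\int_{U_\gamma}\rho\operatorname{tr}H_\gamma\,dx\ge\int\rho\operatorname{tr}H\,dx.$$
On the other hand, $\int\rho\operatorname{tr}H_\gamma\,dx\to\int\rho\,d\Delta\phi$ by (A) and (4). Lemma 1 gives $\operatorname{tr}H_\gamma\ge1/\gamma$ almost everywhere on $U\setminus U_\gamma$. Subtracting proves the upper bound. Without a Cantor part, it matches the lower bound in (15). ∎

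### 4.5 Relation to Prior Works

**Structure of weak plans.** The first identity of Lemma 1 is due to Gozlan & Juillet (2020). The eigenvector identity is a differential form of the flat-piece descriptions cited in §3, and of the slope condition of Backhoff-Veraguas et al. (2020) on the line. Mixing the targets of two inputs, as in Lemma 5, is used by Gozlan & Juillet (2020, Remark 3.2) to derive the Lipschitz bound.

**Convex geometry.** We claim no novelty for Lemma 2 or for (17). They belong to the theory of Hessian measures; see Colesanti & Hug (2000) for the Steiner formula, its restriction to singular sets, and related sharp bounds. Our proof of Lemma 2 uses the method of Gromov (1990) and Alesker et al. (1999) for expressing mixed volumes through Hessians. The function $\phi+\gamma g_\gamma$ is a regularization of the kind introduced by Lasry & Lions (1986).

**Cubic energies.** Cubed jumps are familiar from the energy dissipated by Burgers shocks and from the model of Aviles & Giga (1987). What is new here is that the cubic energy and the Hessian measures govern the randomness of weak OT plans.

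## 5 Evaluation

We evaluate our results on examples that can be treated by hand. In all of them, $\mathbb P=\mathcal N(0,I)$. By (2), a plan is optimal if its conditional mean is the projection of $x/\gamma$ onto $K$.

**Hypercubes: the Poisson bound is sharp.** Let $\mathbb Q$ be uniform on $\{-c,c\}^D$. Given $x$, draw the coordinates of $y$ independently, with means $x_i/\gamma$ clipped to $[-c,c]$. By symmetry, this plan has marginal $\mathbb Q$, so it is optimal.

The dimension $r_\gamma$ is binomial with parameters $D$ and $\mathbb P(|x_1|<\gamma c)$. Fix $\gamma$ and $w(K)=cD\sqrt{2/\pi}$, and let $D\to\infty$. Then $r_\gamma$ converges to a Poisson variable with mean $\lambda$, and $\int\binom{r_\gamma}k\,d\mathbb P\to\lambda^k/k!$ for every $k$.

This example also checks the constant in Theorem 2. For fixed $D$ and $c$, we have $\mathcal J=8c^3D/\sqrt{2\pi}$, and directly
$$V(\pi^\gamma)=D\int(c^2-x_1^2/\gamma^2)_+\,d\mathbb P\sim\frac{4c^3D}{3\sqrt{2\pi}}\,\gamma=\frac\gamma6\mathcal J.$$

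**Polytopes: every intrinsic volume is attained.** Let $K$ be any polytope, $\phi$ its support function, and $\mathbb Q=\nabla\phi_\#\mathbb P$. Then $\|(\mathrm{id}+t\partial\phi)^{-1}z\|=\operatorname{dist}(z,tK)$. Integrating (5) over the superlevel sets of $\rho$ shows that (17) equals $\sum_kt^k(2\pi)^{-k/2}\mathsf v_k(K)$. Theorem 4 gives
$$\mathbb P(r_\gamma=k)=\big(\gamma/\sqrt{2\pi}\big)^k\,\mathsf v_k(K)+o(\gamma^k).$$
So one target asymptotically attains the intrinsic-volume bound in (8) for all $k$ at once.

**Clustered targets: the variance grows linearly.** Suppose that $\mathcal Y$ splits into two parts at distance $\delta>0$, with masses $p$ and $1-p$. Let $S$ be the set sent to the first part. Almost everywhere, $\mathbf 1_S$ is a Lipschitz function of $T$, so $S$ has locally finite perimeter.

At each point of its reduced boundary, $\partial\phi$ meets both parts, since its graph is closed. Thus $\mathcal H^{D-1}$-almost all of that boundary lies in $\Sigma_1\cap\{h\ge\delta\}$. The Gaussian isoperimetric inequality (Borell, 1975) gives
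$$\mathcal J\ge\delta^3\,\Phi'\big(\Phi^{-1}(p)\big),$$
where $\Phi$ is the standard normal distribution function. The bound does not depend on the dimension or the shapes of the clusters, and it is attained for two atoms.

**Spheres: discontinuity alone is not enough.** Let $\mathbb Q$ be uniform on the unit sphere, with $D\ge2$. Then $T(x)=x/\|x\|$ is discontinuous, but $\mathcal J=0$. An optimal plan chooses between $\pm x/\|x\|$ so that its mean is the projection of $x/\gamma$ onto the unit ball. Its variance is $\int(1-\|x\|^2/\gamma^2)_+\,d\mathbb P$, which is of order $\gamma^D$.

## 6 Discussion

**Potential impact.** For small $\gamma$, the weak quadratic cost removes conditional collapse on only an $O(\gamma)$ fraction of the inputs. To first order, it lets an input choose between two modes and adds no variation within a mode. Diversity in $k$ directions reaches only an $O(\gamma^k)$ fraction. Theorem 1 also gives a necessary condition for choosing $\gamma$: an average of $k$ directions requires $\gamma\ge k\sigma/w(K)$, whatever the dimension of the noise input.

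**Limitations.** Our results concern exact optimal plans. A trained network may instead approximate a fake saddle point (Korotin et al., 2023b). For nearly singular sources such as images, $\lambda$ can be large, so our bounds do not contradict the diversity observed with NOT. We give no rates for the remainders in Theorems 2–4.

The proofs of Theorems 2 and 3 use continuity of $\rho$ only at $\mathcal H^{D-1}$-almost every point of $\Sigma_1$. They do not cover densities that themselves jump along $\Sigma_1$. The variance formula holds for every compactly supported target, but we obtain the exact probability of escaping the collapse only in the cases of Theorem 4. Whether it always equals $\gamma\int\rho\,d\Delta^s\phi+o(\gamma)$ under (A) remains open.
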